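# Weight Decay Identifies Causal Graphs: Consistency of Agnostic Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative neural networks can fit observational data along any ordering of the variables. *Structural Agnostic Modeling* (SAM) breaks this tie by penalizing the Frobenius norm of the generators, on the premise that the causal factorization is the cheapest one. This premise is proved here in two settings, and in a strong form: a graph that omits or reverses a true edge requires *infinite* norm, even when width and depth are unbounded. In the first setting, the mechanisms are tanh networks with Gaussian noise, of any architecture and with almost any weights. In the second, they are arbitrary smooth functions with a nondegenerate critical point for each edge, and the learner may use any Lipschitz activation. As a consequence, the penalized adversarial score recovers the whole causal graph from a large enough observational sample. Faithfulness is not assumed, and the noise need not act additively or invertibly.

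## 1. Introduction

Conditional independences determine a directed acyclic graph (DAG) only up to Markov equivalence. Unrestricted functional causal models do no better, since they can represent a distribution in every variable order (Hyvärinen and Pajunen, 1999). Approaches that go further from a single distribution fall into three categories; see Ni (2026) for a survey.

The first category restricts how the noise enters. It includes linear non-Gaussian, additive noise, post-nonlinear and location-scale models (Shimizu et al., 2006; Peters et al., 2014; Zhang and Hyvärinen, 2009; Immer et al., 2023). The identifiability theorem of Galanti et al. (2020) for pairs with neural mechanisms also rests on a post-nonlinear form. For general mechanisms that are invertible in the noise, Xi et al. (2025) express reversibility as a differential equation.

The second category compares the complexities of the factorizations (Sun et al., 2008; Janzing and Schölkopf, 2010; Mooij et al., 2010). The guarantees of Marx and Vreeken (2019) and Hlaváčková-Schindler and Marsela (2025) concern pairs with vanishing additive noise, and assume that the anticausal regression has at least as many parameters as the causal one. Dhir et al. (2024) allow flexible mechanisms in a Bayesian comparison and accept a residual probability of error.

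The third category fits one generative network per variable (Goudet et al., 2018). SAM (Kalainathan et al., 2018) trains these networks adversarially, with penalties on the number of edges and on the norm of the weights. Its authors prove that the structural part of their score identifies the Markov equivalence class under faithfulness. The remaining edges are left to the weight penalty, whose ability to orient them is supported by experiments.

This paper proves that the weight penalty does orient them. The contributions are:

- identifiability of the DAG and of all Markov kernels for almost every tanh-network model, against an infinite-dimensional class of rivals that contains all bounded-norm limits of tanh networks (Theorem 1);
- identifiability with no parametric form, against all Lipschitz rivals, with a polynomial lower bound on their fitting error (Theorem 2);
- consistency of the penalized adversarial score for the DAG itself, with no bound on the size of the generators (Theorem 3 and Corollary 4).

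Several ideas are borrowed. The norm of a limit of networks follows Savarese et al. (2019) and Ongie et al. (2020), and the latter exhibit simple functions of infinite norm. Salmona et al. (2022) show that multimodal targets force large Lipschitz constants on generators. The recursive removal of sinks is standard (Peters et al., 2014).

## 2. Problem settings

### 2.1 Markov kernels and rival models

The distribution $P$ of $X=(X_1,\dots,X_d)$, $d\ge2$, is generated on a DAG $\mathcal G$ by
$$X_j=f_j(X_{\mathrm{Pa}(j;\mathcal G)},E_j),\qquad E_1,\dots,E_d \text{ independent } N(0,1).$$
The *Markov kernel* of $f_j$ maps $x$ to the law of $f_j(x,E_j)$. The standard Gaussian density is denoted $\varphi$.

**Assumption R.** For each $j$ there are distinct constants $y_j^-,y_j^+\in[-\infty,\infty]$ such that $f_j(x,e)\to y_j^\pm$ as $e\to\pm\infty$, locally uniformly in $x$.

A *rival model* on a DAG $\mathcal H$ is a system $X_j=g_j(X_{\mathrm{Pa}(j;\mathcal H)},U_j)$. The $g_j$ are measurable, and the $U_j$ are independent, with arbitrary laws on arbitrary spaces. The model is called

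- *$\Lambda$-Lipschitz* if every $g_j(\cdot,u)$ is $\Lambda$-Lipschitz;
- *analytic* if, for some $\Lambda$, every $g_j(\cdot,u)$ extends to a holomorphic $\Lambda$-Lipschitz function on the tube $\{\|\mathrm{Im}\,x\|<1/\Lambda\}$.

No regularity in $u$ is required. We write $|\mathcal H|$ for the number of edges, and $\mathcal H\supseteq\mathcal G$ when $\mathcal H$ contains every directed edge of $\mathcal G$.

### 2.2 The cost of a graph

Fix a 1-Lipschitz activation $\sigma$ with $\sigma(0)=0$. A *network* maps $v$ to the scalar $z_m$, where
$$z_1=W_1v+b_1,\qquad z_{l+1}=W_{l+1}\sigma(z_l)+b_{l+1}.$$
The depth $m\ge2$ and the widths are arbitrary. Its Frobenius norm $\|\theta\|_F$ is the Euclidean norm of all weights and biases.

For a function $g$, let $\|g\|\in[0,\infty]$ be the infimum of $\liminf_k\|\theta_k\|_F$ over all sequences of networks that converge to $g$ locally uniformly. A family $g=(g_1,\dots,g_d)$ on $\mathcal H$, driven by independent $N(0,1)$ noises, generates a law $Q_g$. Define
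$$\mathrm{cost}(\mathcal H)=\inf\Big\{\sum_j\|g_j\|\;:\; g\text{ on }\mathcal H,\ Q_g=P\Big\}.$$
By Lemma 5 in Appendix A, a finite cost is attained. An infinite cost means that networks on $\mathcal H$ can approach $P$ weakly only if their norms diverge.

### 2.3 Adversarial scores

Let $x^{(1)},\dots,x^{(n)}$ be an iid sample from $P$, with empirical law $P_n$. The $j$-th generator produces $\tilde x^{(\ell,j)}$ by replacing coordinate $j$ of $x^{(\ell)}$ with $g_j(x^{(\ell)}_{\mathrm{Pa}(j;\mathcal H)},e_j^{(\ell)})$, where the $e_j^{(\ell)}$ are fresh standard Gaussians. The data fitting term is the variational estimate of Nguyen et al. (2010), with one critic per variable:
$$V_n(g)=\sum_{j=1}^d\ \sup_{T\in\mathcal T_n}\frac1n\sum_{\ell=1}^n\Big[T(x^{(\ell)})-\exp\big(T(\tilde x^{(\ell,j)})-1\big)\Big].$$
The classes $\mathcal T_n$ are nonempty and increasing. Their members have supremum norm and Lipschitz constant at most $\tau_n=o(\log n)$. Every bounded continuous function is a bounded pointwise limit of members of $\bigcup_n\mathcal T_n$. Clipped ReLU networks of slowly growing norm are an example.

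For $\kappa>0$, let $\Omega(\mathcal H,\theta)=\kappa|\mathcal H|+\sum_j\|\theta_j\|_F$. Two scores are minimized over all DAGs and all networks:
$$S_n=V_n(g_\theta)+\lambda\,\Omega(\mathcal H,\theta),\qquad S_n'=d_{BL}(P_n,Q_{g_\theta})+\lambda_n\,\Omega(\mathcal H,\theta).$$
The first is the adversarial form of the SAM score, with structural weight $\kappa\lambda$ and parametric weight $\lambda$. In the second, $d_{BL}$ is the bounded Lipschitz distance, so a single critic compares the joint distributions.

## 3. Identification by weight decay

### 3.1 Neural mechanisms

**Theorem 1 (DAG identification for tanh mechanisms).** *Let $\sigma=\tanh$. Suppose that each $f_j$ is a network that depends on each of its parents, and that Assumption R holds.*

*i) If an analytic rival model on $\mathcal H$ generates $P$, then $\mathcal H\supseteq\mathcal G$. Moreover, its Markov kernels equal the true ones at every value of the parents, inside or outside the support of $P$.*

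*ii) If $\mathcal H\supseteq\mathcal G$, then $\mathrm{cost}(\mathcal H)=\mathrm{cost}(\mathcal G)<\infty$. Otherwise $\mathrm{cost}(\mathcal H)=\infty$.*

**Proof.** See Appendix B.

For any architecture, the hypotheses hold for Lebesgue-almost all weights. Indeed, if all first-layer weights on the noise are nonzero, the first layer tends to opposite sign vectors as $e\to\pm\infty$, whatever $x$ is. The remaining layers separate these two vectors unless their weights lie in the zero set of an analytic function. That function is not identically zero, as a network with a single path and no bias shows. Dependence on each parent is generic for the same reason.

By universal approximation, the models of Theorem 1 are therefore dense among all models with continuous mechanisms. Part i) shows that $P$ nevertheless determines all their interventional distributions.

The intuition is as follows. At distance $t$ from its saturation level, the effect can be produced by a noise value of order $\log(1/t)$. The Gaussian density then makes the log-likelihood ratio between two values of the cause behave like $t^\nu\log(1/t)$. An analytic anticausal generator cannot produce this logarithm.

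### 3.2 Arbitrary smooth mechanisms

The second result requires neither neural mechanisms nor saturation. Let the $f_j$ be $C^2$ and satisfy Assumption R. A set $A$ of nodes is *ancestral* if it contains the $\mathcal G$-parents of its members. For such a set, a point $x\in\mathbb R^A$ is *regular* if, for every $k\in A$, we have $x_k\ne y_k^\pm$, the equation $f_k(x_{\mathrm{Pa}(k;\mathcal G)},e)=x_k$ has a solution, and $\partial_ef_k\neq0$ at every solution.

An edge $i\to j$ has a *turning point* if there are a regular point $x^0$ for the strict ancestors of $j$ and a noise value $e^0$ such that:

- the function $(x_i,e)\mapsto f_j$, with the other parents fixed at $x^0$, has zero gradient and invertible Hessian at $(x_i^0,e^0)$;
- its value $y^0$ there differs from $y_j^\pm$, and $e^0$ is the only critical point of $f_j(x^0,\cdot)$ at level $y^0$.

The critical point may be a maximum, a minimum or a saddle.

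**Theorem 2 (DAG identification by turning points).** *Suppose that the $f_j$ are $C^2$, that Assumption R holds, and that every edge of $\mathcal G$ has a turning point.*

*i) There is $C<\infty$ such that, for every $\Lambda\ge2$, every $\Lambda$-Lipschitz rival model on a DAG $\mathcal H\not\supseteq\mathcal G$ generates a law $Q$ with*
$$d_{TV}(P,Q)\ge\Lambda^{-C}.$$

*ii) For every activation $\sigma$ and every $\mathcal H\not\supseteq\mathcal G$, $\mathrm{cost}(\mathcal H)=\infty$.*

**Proof.** See Appendix C.

Near a turning point, a change $t$ in the effect displaces the compatible values of the cause by about $\sqrt t$. A Lipschitz generator displaces them by at most $\Lambda t$. Networks of depth $m$ and norm $R$ are $R^m$-Lipschitz, so on a wrong graph they need norm at least $\varepsilon^{-1/(Cm)}$ to reach a small error $\varepsilon$.

With the ReLU activation, $\mathrm{cost}(\mathcal G)$ is finite whenever each $f_j$ is an affine function plus a compactly supported $C^\infty$ function (Appendix A). Assumption R holds if the affine part involves the noise. Within this nonparametric class, a turning point can be created by reshaping a mechanism in an arbitrarily small ball, with local form $y^0\pm(e-e^0)^3+(x_i-x_i^0)(e-e^0)$.

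### 3.3 Consistency

The next theorem describes what the scores select, whether or not the model is identifiable. Let $\mathcal M$ be the set of DAGs minimizing $\mathrm{cost}(\mathcal H)+\kappa|\mathcal H|$. We say that $P$ has *finite entropies* if it has a density $p$ such that $\log p(X)$ and all $\log p_{-j}(X_{-j})$ are integrable. Here $p_{-j}$ is the marginal density without coordinate $j$.

**Theorem 3 (Large sample behavior of the scores).** *Let $\kappa>0$, and suppose that some DAG has finite cost.*

*i) If $P$ has finite entropies, there is $\lambda_0>0$ with the following property. For each $\lambda\in(0,\lambda_0)$, almost surely, every sequence minimizing $S_n$ up to $o(1)$ has its graph in $\mathcal M$ for all large $n$.*

*ii) Let $\lambda_n\to0$ and $\lambda_nn^{1/d}/\log n\to\infty$. Almost surely, every sequence minimizing $S_n'$ up to $o(\lambda_n)$ has its graph in $\mathcal M$ for all large $n$. Its generators have bounded norm, and all their limit points generate $P$.*

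**Corollary 4 (Recovery of the causal graph).**

*i) Under the hypotheses of Theorem 1, $P$ has finite entropies and $\mathcal M=\{\mathcal G\}$ for every $\kappa>0$. Both scores therefore recover $\mathcal G$ in the sense of Theorem 3. The kernels learned with $S_n'$ converge weakly to the true ones at every value of the parents.*

*ii) Under the hypotheses of Theorem 2, $\mathcal M=\{\mathcal G\}$ whenever $\mathrm{cost}(\mathcal G)<\kappa$.*

**Proof.** See Appendix D for both statements.

In particular, the single choice $\kappa=1$, $\lambda_n=n^{-1/(2d)}$ makes $S_n'$ consistent for every model of Theorem 1, with no knowledge of its graph or architecture.

## 4. Discussion

Comparing two finite weight norms would be fragile, since the outcome could depend on the units of measurement. In both settings above, a finite norm is compared with an infinite one. The hypotheses are unchanged when the variables are rescaled.

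Some hypothesis is needed in each theorem. Linear functions have finite tanh norm, being limits of $\sqrt k\tanh(v/\sqrt k)$ written as a sum of $k$ identical units. A Gaussian pair thus has finite cost in both directions. For ReLU, take the density $\varphi(x)\varphi(y)+\epsilon\chi'(x)\chi'(y)$, with $\chi$ a smooth bump and $\epsilon$ small. Its marginals are standard Gaussian. In both directions its increasing mechanism is $e$ plus a smooth compactly supported function, so both costs are again finite.

The results have three limitations.

- They concern near-global minimizers, without hidden confounders. They do not analyze gradient descent, relaxed acyclicity constraints, or the sharing of one critic among the $d$ generators.
- The threshold $\lambda_0$ and the required sample size depend on $P$. The proof of Theorem 1 uses rare noise values and gives no rate.
- Nonlinear models with additive Gaussian noise fall under neither Theorem 1 nor Theorem 2. Their anticausal tanh cost is left open.

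## Appendix A. Functions of finite norm

In the appendices, $c$ and $C$ are positive constants that may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$.

**Lemma 5.** *Let $\|g\|\le R$ and $\Lambda=\exp(R^2)$. Then $g$ is $\Lambda$-Lipschitz and $|g(0)|\le2R\Lambda$. If $\sigma=\tanh$, then $g$ extends to a holomorphic $\Lambda$-Lipschitz function on $\{\|\mathrm{Im}\,v\|<1/\Lambda\}$. The ball $\{\|g\|\le R\}$ is compact for locally uniform convergence.*

**Proof.** Consider first a network with $\|\theta\|_F\le R$. Since $a\le\frac12\exp(a^2)$, a product of the norms of $k$ distinct weight matrices is at most $2^{-k}\Lambda$. This gives the Lipschitz bound, and also
$$|g(0)|\le\sum_l\|b_l\|\prod_{l'>l}\|W_{l'}\|\le2R\Lambda .$$

The function $\tanh$ is holomorphic and 2-Lipschitz on $\{|\mathrm{Im}\,\zeta|<1/2\}$. By induction, $z_l$ is holomorphic on the tube, with Lipschitz constant at most $2^{l-1}\prod_{l'\le l}\|W_{l'}\|\le\Lambda/2$. As $z_l$ is real at real inputs, $\|\mathrm{Im}\,z_l\|<1/2$ on the tube, which allows the next step.

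These properties pass to limits, using Vitali's theorem for the extension. The ball is closed by a diagonal argument, and compact by the Arzelà–Ascoli theorem. ∎

Hence $\|\cdot\|$ is lower semicontinuous. Locally uniform convergence of mechanisms implies pointwise convergence of the generated vector, so $g\mapsto Q_g$ is weakly continuous. This justifies the two claims at the end of Section 2.2.

We also check the claim on ReLU networks in Section 3.2, following Ongie et al. (2020). Affine functions are networks. Let $h$ be smooth and compactly supported. After adding dummy inputs, later set to zero, its input dimension is odd and at least 3. Radon inversion gives $h(v)=\int_{\|w\|=1}\psi(w,w\cdot v)\,dw$, with $\psi$ smooth and compactly supported. Thus
$$h(v)=\iint\partial_b^2\psi(w,b)\,(w\cdot v-b)_+\,db\,dw .$$
The Riemann sums $\sum_ka_k(w_k\cdot v-b_k)_+$ converge locally uniformly, with $\sum|a_k|$ and the $b_k$ bounded. Moving a factor $|a_k|^{1/2}$ inside each unit gives squared norm $\sum|a_k|(2+b_k^2)$, which is bounded.

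## Appendix B. Proof of Theorem 1

### B.1 The bivariate case

**Lemma 6.** *Let $f(x,e)$ be a tanh network on $\mathbb R^2$ satisfying Assumption R, with $\partial_xf\not\equiv0$. Let $X$ have any atomless law $\mu$, and let $Y=f(X,E)$, with $E\sim N(0,1)$ independent of $X$. There is no analytic mechanism $g$, with noise $U$ independent of $Y$, such that $(g(Y,U),Y)$ has the law of $(X,Y)$.*

**Proof.** Suppose that such a $g$ exists, and put $F=f-y^+$. For every $x$, the function $F(x,\cdot)$ is analytic and nonconstant. So $Y$ has a density, both marginally and given $X=x$.

*Step 1: expansion at infinity.* A first-layer unit $\tanh(w_kx+v_ke+b_k)$ with $v_k\ne0$ equals
$$s_k\frac{1-q_k}{1+q_k},\qquad s_k=\mathrm{sign}\,v_k,\quad q_k=r_k\exp(-2s_k(w_kx+b_k)),\quad r_k=\exp(-2|v_k|e).$$
Hence $F$ is an analytic function of $(x,r)$ near $\mathbb R\times\{0\}$, vanishing at $r=0$. Its Taylor series in $r$ gives
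$$F(x,e)=\sum_\gamma c_\gamma(x)\exp(-\gamma e).\tag{1}$$
The exponents are positive, finitely many lie below any bound, and the $c_\gamma$ are analytic on $\mathbb R$. For bounded $x$ and large $e$, the series and its termwise derivatives converge absolutely and uniformly.

Let $\alpha$ be the least exponent with $c_\alpha\not\equiv0$. Let $\beta\ge\alpha$ be the least exponent with $c_\beta$ nonconstant. It exists because $\partial_xF\not\equiv0$.

*Step 2: choice of a base point.* For all but countably many $x_0$, the function $F$ has the following form near each of its zeros $(x_0,e_r)$:
$$F(x,e)=u_r(x,e)\,(e-e_r(x))^{n_r},\qquad u_r\neq0,\tag{2}$$
with $u_r$ and $e_r(\cdot)$ analytic.

To see this, apply Weierstrass preparation at any zero $(x',e')$. Locally, $F$ is a nonvanishing function times a product of powers of distinct irreducible monic polynomials in $e$, with coefficients analytic in $x$. The product of these polynomials has a discriminant that is not identically zero. Its roots are therefore simple for $x\ne x'$ near $x'$. The implicit function theorem gives (2) at all nearby zeros with $x\neq x'$. Countably many such neighborhoods cover the zero set.

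The support of $\mu$ is uncountable. Choose in it a point $x_0$ satisfying (2), $c_\alpha(x_0)\ne0$ and $c_\beta'(x_0)\ne0$. Replacing $Y$ by $\pm(Y-y^+)$, we may assume that $Y=F(X,E)$ and $c_\alpha(x_0)>0$. Below, $J$ is a sufficiently small compact interval centered at $x_0$, and all estimates are uniform on $J$.

*Step 3: the density near the saturation level.* For large $M$ and $x\in J$, the function $F(x,\cdot)$ decreases strictly to 0 on $[M,\infty)$. It stays away from 0 on $(-\infty,-M]$, because $y^-\ne y^+$. For small $t>0$, the equation $F(x,e)=t$ thus has exactly one solution $e(x,t)>M$. All its other solutions lie near the finitely many zeros $e_r$ of $F(x_0,\cdot)$.

Near $e_r$, (2) gives an analytic change of variable $e=\eta_r(x,\zeta)$ in which $F=\pm\zeta^{n_r}$. Each real solution $\zeta$ contributes
$$\frac{\varphi(\eta_r)\,|\partial_\zeta\eta_r|\,|\zeta|}{n_r\,t}$$
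to the conditional density. Let $N\geq1$ be a common multiple of the $n_r$, and write $t=s^N$ with $s>0$. The density of $Y$ at $t$ given $X=x$ is then
$$\frac{a(x,s)+b(x,t)}{t},\qquad b(x,t)=\frac{t\,\varphi(e(x,t))}{|F_e(x,e(x,t))|},\tag{3}$$
where $a$ is analytic at $(x_0,0)$.

Put $L=\log(1/t)$ and $\nu=\beta/\alpha-1\geq0$. Along $e=e(x,t)$, the expansion (1) gives $e=L/\alpha+O(1)$ and
$$-F_e\asymp t,\qquad F_{ee}=O(t),\qquad |F_x|\asymp t^{1+\nu},\qquad F_{xe}=O(t^{1+\nu}).$$
Moreover, $F_x$ has constant sign. Since $\partial_xe=-F_x/F_e$, it follows that
$$\log b=-\frac{L^2}{2\alpha^2}+O(L),\tag{4}$$
$$\partial_x\log b=-e\,\partial_xe-\frac{F_{xe}+F_{ee}\,\partial_xe}{F_e}=-e\,\partial_xe+O(t^\nu).$$
For small $t$, this derivative has constant sign on $J$ and absolute value $\asymp t^\nu L$.

The support of $\mu$ has no isolated point. Choose two of its points $x_1,x_2$ inside $J$, and disjoint compact intervals $J_1,J_2\subset J$ centered at them. Let $\chi_l$ be the bump $\exp(-1/(1-x^2))$, transported affinely to $J_l$ and normalized by $\int\chi_l\,d\mu=1$. It satisfies the classical bound $|\chi_l^{(k)}|\le C^{k+1}(k!)^2$. Define
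$$A_l(s)=\int\chi_l(x)a(x,s)\,\mu(dx),\qquad B_l(t)=\int\chi_l(x)b(x,t)\,\mu(dx).$$
Each $A_l$ is holomorphic near 0. Each $B_l(t)$ is a value of $b(\cdot,t)$ on $J_l$. Hence $B_l$ satisfies (4), and
$$\big|\log(B_1(t)/B_2(t))\big|\asymp t^\nu\log(1/t).\tag{5}$$

*Step 4: regularity of the reverse kernel.* Let $\Phi_l(t)=\mathbb E\,\chi_l(g(t,U))$. By (3), the event $\{|X-x_l|<\delta,\ 0<Y<\delta\}$ has positive probability for every $\delta>0$. So does the event $\{|g(0,U)-x_l|<(1+\Lambda)\delta\}$. Therefore $\Phi_l(0)>0$.

We claim that, for any $A$ holomorphic near 0, there are $\rho,C>0$ such that
$$\Big|\frac{d^k}{ds^k}\big[A(s)\Phi_l(s^N)\big]\Big|\le C^{k+1}(k!)^2\qquad(k\ge0,\ s\in[-\rho,\rho]).\tag{6}$$
Fix $u$ and $s_1\in[-\rho,\rho]$, and put $h(s)=g(s^N,u)$. Take $\rho$ small, independently of $u$. On the disc $|s-s_1|\le\rho$, both $A$ and $h$ are then holomorphic, $A$ is bounded, and $|h-h(s_1)|\le1$.

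Let $T$ be the Taylor polynomial of degree $k$ of $\chi_l$ at $h(s_1)$. The functions $A\cdot(\chi_l\circ h)$ and $A\cdot(T\circ h)$ have the same $k$-th derivative at $s_1$. The second is holomorphic on the disc and bounded there by $C^{k+1}k!$. Cauchy's inequality bounds this derivative by $C^{k+1}(k!)^2$, uniformly in $u$. Taking expectations proves (6). The same argument with $A=1$ and $N=1$ shows that $\Phi_l$ is $C^\infty$ near 0.

*Step 5: contradiction.* Computing $\mathbb E[\chi_l(X)\mid Y=t]$ in the two models gives
$$t\,p_Y(t)\,\Phi_l(t)=A_l(s)+B_l(t)$$
for almost every small $t>0$. Eliminating $p_Y$ and using continuity, we obtain for all small $s>0$
$$D(s):=\Phi_1(s^N)A_2(s)-\Phi_2(s^N)A_1(s)=\Phi_2(t)B_1(t)-\Phi_1(t)B_2(t).\tag{7}$$
By (4), the right side is $O(s^k)$ for every $k$, so all derivatives of $D$ vanish at 0. Taylor's formula and (6) give $|D(s)|\le C(Cks)^k$ for every $k\geq1$. The choice $k=\lfloor1/(2Cs)\rfloor$ yields
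$$|D(s)|\le C\exp(-c\,t^{-1/N}).$$

On the other hand, $\Phi_1B_2\ge\exp(-CL^2)$ by (4). Dividing (7) by $\Phi_1B_2$, we get
$$\log(\Phi_1/\Phi_2)=\log(B_1/B_2)+O(t^k)\qquad\text{for every }k.$$
By (5), the $C^\infty$ function $\log(\Phi_1/\Phi_2)$ has absolute value $\asymp t^\nu\log(1/t)$ as $t\downarrow0$. This is impossible. A $C^\infty$ function either has absolute value $\asymp t^k$ for an integer $k\geq0$, or is $O(t^k)$ for all $k$. ∎

### B.2 The multivariate case

Every true kernel has a density, so $P$ has one. Two observations are used.

(a) The characteristic function $x\mapsto\mathbb E\exp(\mathrm i\omega g_j(x,U_j))$ of an analytic mechanism is real analytic, since the integrand is holomorphic and bounded by $\exp|\omega|$ on the tube. Two such kernels that agree on a set of positive Lebesgue measure therefore agree everywhere. By Lemma 5, this also applies to the true kernels.

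(b) The kernel of $f_j$ depends on each parent $i$. Otherwise, fix the other parents at values for which $\partial_{x_i}f_j\not\equiv0$, and feed a Gaussian $X$ to input $i$. The output is then independent of $X$. The mechanism $g(y,u)=u$ contradicts Lemma 6.

Let an analytic model on $\mathcal H$ generate $P$, and let $i$ be a sink of $\mathcal H$. We show that $i$ is a sink of $\mathcal G$.

If not, fix a topological order of $\mathcal G$ and let $j$ be the last child of $i$. Let $Z$ collect the variables before $j$ other than $X_i$, and let $W$ collect those after $j$. As $W$ contains no child of $i$, it is independent of $X_i$ given $(Z,X_j)$.

The kernel $K$ of $g_i$ is a conditional law of $X_i$ given $(Z,X_j,W)$. Let $W'$ be a conditionally independent copy of $W$ given $(Z,X_j)$. Then $K(Z,X_j,W)=K(Z,X_j,W')$ almost surely. Since $(Z,X_j,W,W')$ has a density, (a) shows that $K(z,y,w)$ does not depend on $w$.

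For $P$-almost every $z$, the law of $(X_i,X_j)$ given $Z=z$ thus has two representations. One has an atomless cause $X_i$ and the network $f_j(\cdot,z,\cdot)$. The other has the analytic reverse mechanism $(y,u)\mapsto g_i(z,y,0,u)$. By analyticity, $f_j(\cdot,z,\cdot)$ depends on $x_i$ for almost every $z$. This contradicts Lemma 6.

So $i$ is a sink of both graphs. The kernels of $f_i$ and $g_i$ are both conditional laws of $X_i$ given $X_{-i}$, and by (a) they agree everywhere. By (b), $\mathrm{Pa}(i;\mathcal G)\subseteq\mathrm{Pa}(i;\mathcal H)$. Deleting $i$ and repeating proves i).

By Lemma 5, every model of finite norm is analytic. So $\mathrm{cost}(\mathcal H)=\infty$ unless $\mathcal H\supseteq\mathcal G$. If $\mathcal H\supseteq\mathcal G$, adding zero weights gives $\mathrm{cost}(\mathcal H)\le\mathrm{cost}(\mathcal G)<\infty$. Conversely, take a model of finite norm on $\mathcal H$ that generates $P$, and set its superfluous inputs to zero. This does not increase the norm. By i), it does not change the kernels. Hence $\mathrm{cost}(\mathcal G)\le\mathrm{cost}(\mathcal H)$, which proves ii). ∎

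## Appendix C. Proof of Theorem 2

**Lemma 7.** *Let $i\to j$ have a turning point, and let $A$ be an ancestral set containing $j$. Write points of $\mathbb R^A$ as $(x,y,z)$, with $x=x_i$ and $y=x_j$. Let $Q$ be a law on $\mathbb R^A$ under which $x$ given $(y,z)$ has the law of $g(y,z,U)$, where $g$ is $\Lambda$-Lipschitz in $y$ and $\Lambda\ge2$. Then $d_{TV}(P_A,Q)\ge\Lambda^{-C}$, where $P_A$ is the marginal of $P$ on $A$ and $C$ depends only on the true model.*

**Proof.** *Step 1: localization.* Extend $(x^0,y^0)$ to a point of $\mathbb R^A$, in topological order. Give each remaining coordinate $k$ a regular value of its mechanism, strictly between $y_k^-$ and $y_k^+$. Such values exist by Sard's theorem.

Near this point, every kernel other than the $j$-th has a continuous positive density, by Assumption R and the implicit function theorem. So $P_A$ is locally comparable, up to constant factors, to the image of $dx\,dz\,\varphi(e)\,de$ under $(x,z,e)\mapsto(x,f_j(x,z,e),z)$.

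The nondegenerate critical point persists when $z$ varies. Let $\xi(z)$ be its $x$-coordinate and $\eta(z)$ its critical value. Both are continuous. Fix a small $\delta\in(0,1/2)$ and a small box $\mathcal Z$ of values of $z$ around the base point. If $A=\{i,j\}$, then $\mathcal Z$ is a point of mass one. Two estimates hold uniformly in $z\in\mathcal Z$, for the measure $\mathfrak m=dx\,\varphi(e)\,de$ and a constant $M\ge1$:
$$\mathfrak m\{r\le|x-\xi|\le2r,\ |f_j-\eta|\le Mr^2\}\ge cr^2\qquad(0<r\le\delta),\tag{8}$$
$$\mathfrak m\{|x-\xi|\le2\delta,\ |f_j-\eta|\le t\}\le Ct\log(1/t)\qquad(0<t\le\delta).\tag{9}$$

Estimate (8) follows from Taylor's formula, on taking $e$ within $r$ of its critical coordinate.

For (9), Assumption R confines $e$ to a bounded set. Outside a small fixed disc around the critical point, the set in (9) is covered by finitely many intervals of $e$ on which $|\partial_ef_j|\ge c$. These contribute $O(t)$.

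Inside the disc, the gradient at distance $\rho$ from the critical point has norm at least $c\rho$, and the Hessian is bounded. A dyadic annulus of radius $\rho$ is thus covered by a bounded number of squares of side $O(\rho)$, on each of which one partial derivative has absolute value at least $c\rho$. Each annulus contributes $O(\rho\cdot t/\rho)=O(t)$. There are $O(\log(1/t))$ annuli with $\rho\ge\sqrt t$, and the remaining disc has area $O(t)$. This proves (9).

*Step 2: comparison across scales.* Put $r_k=8^{-k}$ and $t_k=Mr_k^2$. Let $k_0$ be the least integer with $3r_{k_0}\le\delta$ and $\Lambda Mr_{k_0}\le1/2$. Then $1\le k_0\le C\log\Lambda$. Let $\nu_z$ be the law of $|g(\eta(z),z,U)-\xi(z)|$, and define
$$\pi_k(z)=\frac{\nu_z([r_k/2,3r_k])}{\nu_z([0,\delta])}\qquad(k\ge k_0),$$
with $0/0=0$. The intervals in the numerators are disjoint subsets of $[0,\delta]$, so
$$\sum_{k\ge k_0}\pi_k(z)\le1.\tag{10}$$

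Let $z\in\mathcal Z$ and $|y-\eta(z)|\le t_k$. Replacing $y$ by $\eta(z)$ moves $g$ by at most $\Lambda t_k\le r_k/2$. Hence
$$Q\big(r_k\le|x-\xi|\le2r_k\mid y,z\big)\le\pi_k(z)\,\nu_z([0,\delta])\le\pi_k(z)\,Q\big(|x-\xi|\le2\delta\mid y,z\big).$$
Integrate over these $(y,z)$ under $Q$. The two outer terms become expectations of functions with values in $[0,1]$. Replacing $Q$ by $P_A$ changes each by at most $\varepsilon=d_{TV}(P_A,Q)$. With (8) and (9), this gives
$$c_0r_k^2-\varepsilon\le Ck\,r_k^2\int_{\mathcal Z}\pi_k(z)\,dz+\varepsilon$$
for a constant $c_0>0$. So there is $c_1>0$ such that $\int_{\mathcal Z}\pi_k\ge c_1/k$ whenever $\varepsilon\le c_0r_k^2/4$.

Fix an integer $K$ with $c_1\log K>\mathrm{vol}(\mathcal Z)$. If $\varepsilon\le c_0r_{Kk_0}^2/4$, summing over $k_0\le k\le Kk_0$ contradicts (10). Therefore $\varepsilon>\frac{c_0}4\,64^{-Kk_0}\ge\Lambda^{-C}$. ∎

Now let $\mathcal H\not\supseteq\mathcal G$, and fix a topological order of $\mathcal H$.

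Suppose first that this order is not topological for $\mathcal G$. Let $i$ be the last node that comes after one of its $\mathcal G$-children $j$. Let $A$ consist of $i$ and its predecessors. By the choice of $i$, the set $A$ is ancestral in $\mathcal G$. Lemma 7 applies to $Q_A$, with $g=g_i$.

Suppose next that the order is topological for $\mathcal G$. Take an edge $i\to j$ of $\mathcal G$ that is missing from $\mathcal H$, and let $A$ consist of $j$ and its predecessors. Under $Q_A$, the variables $X_i$ and $X_j$ are independent given the others. Lemma 7 applies with the conditional quantile function $g$, which does not depend on $y$.

Marginalization does not increase total variation, and there are finitely many triples $(i,j,A)$. This proves i). Part ii) follows from i) and Lemma 5. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 4

Extend the penalty by $\Omega(\mathcal H,g)=\kappa|\mathcal H|+\sum_j\|g_j\|$. Let $\Omega^*$ be its minimum over the models that generate $P$, attained at $(\mathcal H^*,g^*)$. For fixed $n$, both data fitting terms are continuous under locally uniform convergence. Approximating $g^*$ by networks gives
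$$\inf S_n\le V_n(g^*)+\lambda\Omega^*,\qquad\inf S_n'\le d_{BL}(P_n,P)+\lambda_n\Omega^*.\tag{11}$$

Two known facts are used. First,
$$\mathrm{KL}(P\|Q)=\sup_T\ \big\{\mathbb E_PT-\mathbb E_Q\exp(T-1)\big\},\tag{12}$$
where the supremum is over bounded continuous $T$.

Second, for a law on $\mathbb R^d$ with all moments finite, the expected 1-Wasserstein distance to its empirical law is $O(n^{-1/d}\log n)$ when $d\geq2$ (Fournier and Guillin, 2015, Theorem 1). McDiarmid's inequality and the Borel–Cantelli lemma give the same rate almost surely for $d_{BL}$. This applies to $P$, which is a Lipschitz image of a Gaussian vector.

### D.1 The score $S_n$

Let $P^g_j$ be the law of $\tilde x^{(1,j)}$, and let $V(g)=\sum_j\mathrm{KL}(P\|P_j^g)$. By (12), $V$ is lower semicontinuous.

Let $q_j$ be the density of the absolutely continuous part of the kernel of $g_j$, and put $q=\prod_jq_j$. The absolutely continuous part of $P_j^g$ has density $p_{-j}q_j$. Hence
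$$V(g)=I+\mathbb E_P\log\frac pq,\qquad I=\sum_j\mathbb E_P\log\frac p{p_{-j}}-\mathbb E_P\log p,$$
and $I$ is finite. Since $q\,dx\le Q_g$, Gibbs' inequality gives $V(g)\ge I$, with equality if and only if $Q_g=P$.

The set of $(\mathcal H,g)$ with $\mathcal H\notin\mathcal M$ and $\Omega(\mathcal H,g)\le\Omega^*$ is compact. None of its members generates $P$, so $V\ge I+\delta$ on it for some $\delta>0$. Put $\lambda_0=\delta/(1+\Omega^*)$. For $0<\lambda<\lambda_0$, considering separately the cases $\Omega\le\Omega^*$ and $\Omega>\Omega^*$ gives
$$V(g)+\lambda\Omega(\mathcal H,g)>I+\lambda\Omega^*\qquad\text{whenever }\mathcal H\notin\mathcal M.\tag{13}$$

The following two statements hold almost surely.

- We have $\limsup V_n(g^*)\le I$. Indeed, each $P_j^{g^*}$ has all moments. Replacing empirical means by expectations thus changes $V_n(g^*)$ by $O((1+\tau_n)\exp(\tau_n)\,n^{-1/d}\log n)=o(1)$, and (12) applies.
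- If $g^n\to g$ locally uniformly along a subsequence, then $\liminf V_n(g^n)\ge V(g)$ along it. Indeed, the joint empirical law of data and noises converges weakly. On this single event, the empirical laws generated by $g^n$ converge weakly to the $P_j^g$. It remains to fix critics in $\bigcup_n\mathcal T_n$, pass to the limit, and take the supremum in (12).

Suppose that a sequence of near-minimizers has its graph outside $\mathcal M$ infinitely often. By (11), its scores have upper limit at most $I+\lambda\Omega^*$. A fixed critic bounds $V_n$ from below, so the penalties are bounded. By Lemma 5, a subsequence converges to some $(\mathcal H,g)$ with $\mathcal H\notin\mathcal M$. Then $V(g)+\lambda\Omega(\mathcal H,g)\le I+\lambda\Omega^*$, contradicting (13). This proves Theorem 3 i). ∎

### D.2 The score $S_n'$

Almost surely, $d_{BL}(P_n,P)=o(\lambda_n)$. By (11), near-minimizers satisfy
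$$d_{BL}(P_n,Q_{g_\theta})+\lambda_n\Omega(\mathcal H,\theta)\le\lambda_n\Omega^*+o(\lambda_n).$$
Their penalties have upper limit at most $\Omega^*$, and their laws converge to $P$. Every subsequence has a limit point, which generates $P$ with penalty at most $\Omega^*$. The graph of that limit point lies in $\mathcal M$. There are finitely many DAGs, so Theorem 3 ii) follows. ∎

### D.3 The corollary

Under Theorem 2 with $\mathrm{cost}(\mathcal G)<\kappa$, every strict supergraph $\mathcal H$ satisfies $\kappa|\mathcal H|>\mathrm{cost}(\mathcal G)+\kappa|\mathcal G|$. Graphs not containing $\mathcal G$ have infinite cost. This proves part ii).

Under Theorem 1, the equality $\mathcal M=\{\mathcal G\}$ is immediate. Every limit point in Theorem 3 ii) is an analytic model generating $P$, so it has the true kernels everywhere. This gives the convergence of the learned kernels. It remains to check that the entropies are finite.

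Fix a true mechanism $f$, with conditional density $k(x,y)$. The function $f$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). The discrete sets $\{e:f(x,e)=y\}$ therefore have at most $N$ points, for one $N$. Now $k(x,y)$ is the sum of $\varphi(e)/|\partial_ef|$ over this set. Convexity of $w\log w$ and a change of variables give
$$\int k\log k\,dy\le\log N-\mathbb E\log|\partial_ef(x,E)|.\tag{14}$$

By Lemma 5, $h_x=\partial_ef(x,\cdot)/\Lambda$ is holomorphic and bounded by 1 on the strip $0\le\mathrm{Im}\,\zeta\le1/(2\Lambda)$. It is not identically zero, so we can choose an interior point $\zeta_0$ with $h_x(\zeta_0)\ne0$. The harmonic measure from $\zeta_0$ has, on the real axis, a positive continuous density with exponential tails. That density is at least $c\varphi$. Since $\log|h_x|$ is subharmonic and nonpositive,
$$\log|h_x(\zeta_0)|\le c\,\mathbb E\log|h_x(E)|.$$
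The same $\zeta_0$ serves for nearby $x$. So the right side of (14) is bounded above on compact sets of $x$.

The law $P$ has bounded support, so the negative part of each log-density is integrable. The positive part is integrable for each kernel by (14), and hence for $p$. Finally, let $\Delta$ be the length of an interval containing the range of $X_j$. Jensen's inequality gives $p_{-j}\log p_{-j}\le\int p\log(\Delta p)\,dx_j$, which settles the marginals. ∎
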